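# Weighted convergence of β-mixing tail processes by one-sided chaining

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the weighted invariance principle of Drees (2000) for the tail empirical process of a stationary β-mixing sequence. After blocking, the process can jump only upward. Its downward increments therefore have exponential tails, and a union bound reduces the maximal inequalities to bounds for single increments. Under Drees's block conditions, this covers all his weight functions and several of his restrictions disappear. The limiting covariance needs a correction: we show by an example that the printed one can be wrong, and we prove that it is right exactly when adjacent blocks are asymptotically uncorrelated in a symmetrized sense. For continuous marginals, weights of power-logarithmic order and the usual bias condition, we also deduce the weighted approximation of the tail quantile function.

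*AMS subject classifications.* Primary 60F17; secondary 60G70, 62G32.

*Key words and phrases.* β-mixing, chaining, tail empirical process, tail empirical quantile function, weighted approximation.

## 1. Introduction

Estimates of the risk of a flood or of a large financial loss rest on the few largest observations of a time series. Many such estimators are smooth functionals of the tail empirical quantile function, so that one approximation of this function gives the limit distributions of all of them. Since the functionals are sensitive to the very largest observations, the approximation has to hold in a weighted norm.

Let $(U_i)_{i\in\mathbb N}$ be a stationary sequence of random variables, uniformly distributed on $[0,1]$, whose mixing coefficients

$$\beta(p):=\sup_{j}E\sup_{A\in\sigma(U_i,\,i>j+p)}\big|P(A\mid U_1,\dots,U_j)-P(A)\big|$$

tend to 0. Let $v_n\to0$ and $k_n:=nv_n\to\infty$, and put $T_i:=(1-U_i)/v_n$. The tail empirical process, in its right-continuous version, is

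$$e_n(x):=k_n^{-1/2}\sum_{i=1}^n\big(1_{\{T_i\le x\}}-v_nx\big),\qquad x\in[0,1].$$

The problem is to prove that

$$e_n/q\longrightarrow e/q\quad\text{weakly in }D[0,1]\tag{1.1}$$

for a Gaussian process $e$ and a weight $q$ that may vanish at 0. Such quotients are set to 0 at the origin. We consider nonnegative $q\in D[0,1]$ such that, for some $\mu>0$,

$$\inf_{0<x\le1}\frac{q(x)}{w(x)}>0,\qquad\text{where } w(x):=x^{1/2}(1-\log x)^\mu .\tag{1.2}$$

The unweighted problem was treated by Rootzén (1995, 2009). Weights were introduced in this setting by Drees (2000), Theorems 2.2 and 2.3. His proof combines lemmas of Rootzén, fourth moment bounds on a grid depending on $n$, the maximal inequality of Móricz (1982) and a separate Gaussian estimate for the limit. The resulting logarithmic losses lead to several cases. Drees and Rootzén (2010) derived general limit theorems for cluster functionals from bracketing and random entropy theory; see also Kulik, Soulier and Wintenberger (2015). Jennessen and Bücher (2024) study weighted sequential tail processes of heteroscedastic series. Dedecker, Kroll, Merlevède and Wendler (2026) use bracketing for the weighted ordinary empirical process under geometric strong mixing.

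The aim of this paper is an elementary proof of (1.1). A centered counting process can rise abruptly, but it falls only through its linear drift. For a sum $S$ of independent processes of this kind, the *negative* part of each increment has an exponential tail, however large the upward jumps are. Moreover, for $a\le x\le b$,

$$S(x)-S(a)=\big(S(b)-S(a)\big)-\big(S(b)-S(x)\big).$$

Thus a large value of $|S(x)-S(a)|$ requires either a large fall on $(a,x]$ or $(x,b]$, or a large value of the single variable $S(b)-S(a)$. Falls are excluded by a union bound, and the single variable is handled by Chebyshev's inequality or by truncation. No grid depending on $n$, entropy theorem or Gaussian estimate is needed.

The ingredients are classical. The reduction to independent blocks is that of Rootzén and Drees, and the dyadic subdivision near the origin is the one Drees took from Shao and Yu (1996). Lemma 5.1 is a crude form of the inequality of Fuk and Nagaev (1971). It is well known that sums of nonnegative variables have light lower tails; see, for example, Maurer (2003). What we add is the observation that Kolmogorov's dyadic chaining, applied to the lower tails alone, suffices here.

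One assertion of Drees (2000) cannot be proved as printed. His conditions identify the covariance within one block, but they allow adjacent blocks to be correlated, and this can change the limit. Our theorem includes the missing term, and so it yields his Theorems 2.1–2.3 in every case in which their conclusion is true.

The main result is stated in Section 2 and applied to quantile functions in Section 3. Section 4 gives the counterexample. The proofs are in Section 5.

## 2. Weighted convergence of uniform tail empirical processes

Choose integers $l_n\to\infty$ and denote the block counts by

$$N_j(x):=\sum_{i=(j-1)l_n+1}^{jl_n}1_{\{T_i\le x\}}.$$

We use the following conditions, in which $C$ does not depend on $n$, $x$ or $y$.

**(C1′)** $\;n\beta(l_n)/l_n\to0$ and $l_nk_n^{-1/2}\to0$.

**(C2)** $\;(l_nv_n)^{-1}\operatorname{Cov}(N_1(x),N_1(y))\to r(x,y)$ for all $x,y\in[0,1]$.

**(C3)** $\;\operatorname{Var}(N_1(y)-N_1(x))\le Cl_nv_n(y-x)$ for all $0\le x<y\le1$.

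**(C3\*)** $\;E(N_1(y)-N_1(x))^4\le Cl_nv_n(y-x)$ for all $0\le x<y\le1$.

The last three are those of Drees (2000). His (C1) is (C1′) with the stronger requirement $l_nk_n^{-1/2}\log^2k_n\to0$. Since the counts are integers, (C3\*) implies (C3). The exponent in (1.2) enters through

**(C4)** At least one of the following holds: $\mu>1/2$; $\;\log l_n=o(\log^{2\mu}k_n)$; $\;$(C3\*).

Finally, the dependence between adjacent blocks is measured by

$$c_n(x,y):=\frac{\operatorname{Cov}(N_1(x),N_2(y))+\operatorname{Cov}(N_1(y),N_2(x))}{l_nv_n}.$$

**Theorem 2.1.** *Assume (C1′), (C2), (C3) and (C4), and let $q$ satisfy (1.2).*

(a) *If $c_n\to c$ pointwise, then (1.1) holds with a centered continuous Gaussian process $e$ whose covariance function is $r+c$.*

(b) *Convergence (1.1) holds with a centered Gaussian process $e$ with covariance function $r$ if and only if $c_n\to0$ pointwise.*

Drees considers weights that are bounded away from 0 on each $[\vartheta,1]$, $\vartheta>0$, and satisfy $x^\nu|\log x|^\mu=O(q(x))$ as $x\downarrow0$. His cases are covered as follows.

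- If $\nu<1/2$, then (1.2) holds with the exponent 1, and (C4) is automatic. This includes $q=1$, which is his Theorem 2.1. Neither his rate conditions (2.3) nor (C3\*) are needed.
- If $\nu=1/2$, his Theorem 2.2 assumes $\mu>1/4$ and $l_n=o(\log^{3\mu}k_n)$. This implies the second alternative of (C4).
- If $\nu=1/2$, his Theorem 2.3 assumes $\mu>1/4$ and (C3\*), which is the third alternative.

In the last two cases Theorem 2.1 admits every $\mu>0$. The value $\mu=0$ is impossible even for independent observations, by the law of the iterated logarithm for Brownian motion.

**Remark 1.** By stationarity,

$$\frac{\operatorname{Cov}\big((N_1+N_2)(x),(N_1+N_2)(y)\big)}{2l_nv_n}=\frac{\operatorname{Cov}(N_1(x),N_1(y))}{l_nv_n}+\frac{c_n(x,y)}2 .\tag{2.1}$$

Hence $c_n\to0$ just means that (C2) also holds, with the same $r$, for blocks of length $2l_n$. In Drees and Rootzén (2010) a condition on small separating blocks plays the corresponding role.

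For a sufficient condition, suppose that $l_nv_n\to0$ and

$$P\{T_1\le1,\,T_{1+d}\le1\}\le v_n(\rho_d+Kv_n),\qquad 1\le d<2l_n,$$

with $\sum\rho_d<\infty$. Counting the pairs at each lag gives

$$|c_n|\le2\sum_d\min(d/l_n,1)\rho_d+2(K+1)l_nv_n\to0 .$$

A bound of this form, with geometric $\rho_d$, appears in the proof of Lemma 4.1 of Drees (2000). The correction therefore does not affect his application to stochastic difference equations.

## 3. The tail empirical quantile function

Let $(X_i)_{i\in\mathbb N}$ be stationary and β-mixing with continuous distribution function $F$, and put $U_i:=F(X_i)$. Let $k_n$ be an integer, $v_n=k_n/n$, and

$$Q_n(t):=X_{n-[k_nt]:n},\qquad 0<t\le1 .$$

We assume that $F$ is in the domain of attraction of the extreme value distribution with index $\gamma$. With $F_\gamma^{-1}(t):=(t^{-\gamma}-1)/\gamma$, read as $-\log t$ for $\gamma=0$, this means that for some positive function $a$ and all $t>0$,

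$$R(\lambda,t):=\frac{F^{-1}(1-\lambda t)-F^{-1}(1-\lambda)}{a(\lambda)}-F_\gamma^{-1}(t)\longrightarrow0\qquad(\lambda\downarrow0).$$

In this section the weight satisfies, besides (1.2),

$$q(t)\asymp t^\nu|\log t|^\kappa\quad(t\downarrow0)\qquad\text{for some real }\nu,\kappa,\tag{3.1}$$

and $q(t):=q(1)$ for $t>1$. Theorem 3.1 of Drees (2000) is stated with only a lower bound on $q$, but its proof takes $q$ of the form (3.1). We claim the result only for such weights. Put

$$D_n:=\begin{cases}F^{-1}(1-v_n),&\text{if }t^{\gamma+1}/q(t)\to0\text{ as }t\downarrow0,\\ X_{n:n}+a(v_n)/\gamma,&\text{otherwise.}\end{cases}$$

By (1.2), the second case can occur only if $\gamma<-1/2$.

**Theorem 3.1.** *Let $F$ and $q$ be as above. Suppose that, for some $\epsilon\in(0,1)$, conditions (C1′), (C3) and (C4) hold with $[0,1]$ replaced by $[0,1+\epsilon]$, and that*

$$k_n^{1/2}\sup_{0<t\le1+\epsilon}\frac{t^{\gamma+1}}{q(t)}|R(v_n,t)|\longrightarrow0.\tag{3.2}$$

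*Then, in probability,*

$$\sup_{0<t\le1}\frac1{q(t)}\left|k_n^{1/2}t^{\gamma+1}\left(\frac{Q_n(t)-D_n}{a(v_n)}-F_\gamma^{-1}(t)\right)-e_n(t)\right|\longrightarrow0.\tag{3.3}$$

*If also (C2) holds and $c_n\to c$ pointwise, then for suitable versions (3.3) holds with the process $e$ of Theorem 2.1(a) in place of $e_n$.*

## 4. A time series with correlated adjacent blocks

In the following series each value returns once, after a delay that grows as the value becomes more extreme.

Let $Z_j$, $j\in\mathbb Z$, be independent and uniform on $(0,1)$, and let $d(z):=\lceil-\log z\rceil$. Send the value $Z_j$ to the two sites $j$ and $j+d(Z_j)$. Let $W_i$ be the smallest value received at site $i$, let $G$ be its distribution function, and put $U_i:=1-G(W_i)$.

**Proposition 4.1.** *The sequence $(U_i)$ is stationary with uniform marginals, and $\beta(p)\le4\exp(-p)$. For $v_n=n^{-1/2}$ and $l_n=\lceil\log n\rceil$ it satisfies condition (C1) of Drees (2000), as well as (C2) and (C3\*), and*

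$$r(x,y)=\tfrac32\min(x,y),\qquad c_n(x,y)\to\tfrac12\min(x,y).$$

By Theorem 2.1, the limit of $e_n$ has covariance function $2\min(x,y)$, as one expects when exceedances come in pairs. The statements printed in Drees (2000) give $\frac32\min(x,y)$. The difference is caused by the pairs that straddle a block boundary.

## 5. Proofs

We drop the index $n$ from $k_n,l_n,v_n$ and take $n$ so large that $l\le k^{1/2}$ and $v\le1$. The letter $K$ denotes constants that do not depend on $n$. For $I=(a,b]$ we write $f(I):=f(b)-f(a)$ and $|I|:=b-a$.

Besides Lindeberg's theorem and the basic theory of weak convergence, we use three standard facts.

**(F1)** Consider $m$ stretches of $(U_i)$, any two of which have at least $l$ observations between them. Their joint law differs from the product of their laws by at most $(m-1)\beta(l)$ on every event [Eberlein (1984)].

**(F2)** If processes $f_n$ in $D[0,1]$ satisfy $f_n(0)=0$ and (5.4) below, then they are tight and every weak limit is continuous [Billingsley (1968), Theorem 15.5].

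**(F3)** In a separable metric space, suppose that $\zeta_{n,p}\to\zeta_p$ weakly as $n\to\infty$ and $\zeta_p\to\zeta$ weakly as $p\to\infty$. If $\lim_p\limsup_nP\{\operatorname{dist}(\zeta_{n,p},\eta_n)>\varepsilon\}=0$ for all $\varepsilon>0$, then $\eta_n\to\zeta$ weakly [Billingsley (1968), Theorem 4.2].

Put $Y_j(x):=k^{-1/2}(N_j(x)-lvx)$ and $m:=[n/(2l)]$. Let $S=S_n$ be the sum of $m$ independent copies of $Y_1$. By (C3) and the monotonicity of $N_1$, for all $I\subset[0,1]$,

$$\operatorname{Var}S(I)\le C|I|,\qquad -|I|\le Y_1(I)\le lk^{-1/2}.\tag{5.1}$$

**Lemma 5.1.** *Let $\xi_1,\dots,\xi_m$ be independent and centered with $\sum E\xi_j^2\le Ch$. Then, for $u>0$,*

$$P\Big\{\sum\xi_j>uh^{1/2}\Big\}\le\exp(C-u)+\sum P\{\xi_j>h^{1/2}\}.$$

**Proof.** By scaling, let $h=1$. The variables $\eta_j:=\min(\xi_j,1)$ satisfy $E\eta_j\le0$ and $\eta_j^2\le\xi_j^2$. Since $\exp(z)\le1+z+z^2$ for $z\le1$,

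$$E\exp\Big(\sum\eta_j\Big)\le\prod(1+E\xi_j^2)\le\exp(C).$$

Apply Markov's inequality, and note that $\sum\xi_j=\sum\eta_j$ unless some $\xi_j$ exceeds 1. □

The next lemma is the core of the proof.

**Lemma 5.2.** *For $I=(a,b]\subset[0,1]$ and $u>0$,*

$$P\Big\{\sup_{x\in I}|S(x)-S(a)|>13u|I|^{1/2}\Big\}\le4\exp(C-u)+P\{S(I)>u|I|^{1/2}\}.$$

**Proof.** We may assume $u\ge1$, since otherwise the bound exceeds 1. For any $J\subset I$ we have $-Y_1(J)\le|J|\le|J|^{1/2}$. Hence Lemma 5.1, applied to the summands of $-S(J)$, gives

$$P\{S(J)<-s|J|^{1/2}\}\le\exp(C-s),\qquad s>0.\tag{5.2}$$

For each $p\ge0$, divide $I$ into $2^p$ equal intervals, and call such an interval $J$ *bad* if $S(J)<-(u+p)|J|^{1/2}$. By (5.2), the probability that some interval is bad is at most

$$\sum_{p\ge0}2^p\exp(C-u-p)\le4\exp(C-u).$$

Suppose that none is bad, and let $x$ be a division point. By binary expansion, each of $(a,x]$ and $(x,b]$ is a disjoint union of our intervals, with at most one for each $p$. So the increments of $S$ over both are at least

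$$-\sum_{p\ge0}(u+p)2^{-p/2}|I|^{1/2}\ge-12u|I|^{1/2}.$$

This says that

$$-12u|I|^{1/2}\le S(x)-S(a)\le S(I)+12u|I|^{1/2}.$$

By right continuity these inequalities extend to all $x\in I$, and the lemma follows. □

To pass from $S$ to $e_n$, write

$$e_n=\sum_{j=1}^mY_{2j-1}+\sum_{j=1}^mY_{2j}+e_n^0 .\tag{5.3}$$

By (F1), the law of each of the two sums is within $m\beta(l)\to0$ of the law of $S$ in total variation. The remainder $e_n^0$ involves fewer than $2l$ observations. Since $x^{-1/2}1_{\{T_i\le x\}}\le T_i^{-1/2}1_{\{T_i\le1\}}$ for $x\le1$, and the right-hand side has mean $2v$,

$$E\sup_{0<x\le1}x^{-1/2}|e_n^0(x)|\le6lvk^{-1/2}\longrightarrow0 .$$

**Lemma 5.3.** *Under (C1′), (C3) and (C4), the processes $f_n=e_n$ satisfy, for all $\varepsilon>0$,*

$$\lim_{\delta\downarrow0}\limsup_{n\to\infty}P\Big\{\sup_{|x-y|\le\delta}|f_n(x)-f_n(y)|>\varepsilon\Big\}=0,\tag{5.4}$$

$$\lim_{\vartheta\downarrow0}\limsup_{n\to\infty}P\Big\{\sup_{0<x\le\vartheta}|f_n(x)|/w(x)>\varepsilon\Big\}=0.\tag{5.5}$$

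**Proof.** Both properties are preserved under addition, and both hold for $e_n^0$. By (5.3), it suffices to treat $f_n=S$.

For (5.4), divide $[0,1]$ into $1/\delta$ intervals of length $\delta$. Once $lk^{-1/2}\le\delta^{1/2}$, the last sum in Lemma 5.1 vanishes for the increments over these intervals. Apply Lemmas 5.1 and 5.2 with $u=\varepsilon\delta^{-1/2}$. They show that the supremum in (5.4) exceeds $39\varepsilon$ with probability at most $5\delta^{-1}\exp(C-\varepsilon\delta^{-1/2})$, which tends to 0 with $\delta$.

For (5.5), put $t_i:=2^{-i}$. On $(t_{i+1},t_i]$ we have $w\ge i^\mu t_i^{1/2}/K$. Apply Lemma 5.2 to $(0,t_i]$ with $u=\varepsilon i^\mu$. Because $\sum_i\exp(-\varepsilon i^\mu)<\infty$, it remains to show that, for every $\varepsilon>0$,

$$\lim_{j\to\infty}\limsup_{n\to\infty}\sum_{i\ge j}p_i=0,\qquad p_i:=P\{S(t_i)>\varepsilon i^\mu t_i^{1/2}\}.\tag{5.6}$$

Chebyshev's inequality gives $p_i\le C\varepsilon^{-2}i^{-2\mu}$. This settles the case $\mu>1/2$, and with it all of Drees's weights with $\nu<1/2$.

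Let $\mu\le1/2$. Put $b:=l^2$ under the second alternative of (C4), and $b:=\log k$ under the third. In both cases $\log b=o(\log^{2\mu}k)$. We split the sum in (5.6) into three parts.

(i) *The indices with $t_i\le1/k$.* As $S(t)$ is bounded above by a nonnegative variable with mean at most $k^{1/2}t$, we have $p_i\le(kt_i)^{1/2}/(\varepsilon i^\mu)$. These terms sum to at most $4/(\varepsilon j^\mu)$.

(ii) *The indices with $1/k<t_i<b/k$.* There are at most $1+\log_2b$ of them, and each exceeds $\log_2(k/b)\sim\log_2k$. By the Chebyshev bound they contribute $O((1+\log b)/\log^{2\mu}k)=o(1)$.

(iii) *The indices with $t_i\ge b/k$.* By Lemma 5.1,

$$p_i\le\exp(C-\varepsilon i^\mu)+mP\{N_1(t_i)>(kt_i)^{1/2}\}.$$

The first term is summable. If $b=l^2$, the second vanishes because $N_1\le l$. Under (C3\*) it is at most $C/(kt_i)$, and these bounds sum to at most $2C/b\to0$.

This proves (5.6). □

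**Proof of Theorem 2.1.** (a) We obtain the finite-dimensional limits by the deletion argument of Hoeffding and Robbins (1948). Fix points $x_s\in[0,1]$ and reals $\alpha_s$, finitely many of each. Put $\xi_j:=\sum_s\alpha_sY_j(x_s)$ and $M:=[n/l]$. Then $|\xi_j|\le Klk^{-1/2}\to0$, and

$$M\operatorname{Var}\xi_1\to\sigma_0:=\sum_{s,t}\alpha_s\alpha_tr(x_s,x_t),\qquad 2M\operatorname{Cov}(\xi_1,\xi_2)\to\sigma_1:=\sum_{s,t}\alpha_s\alpha_tc(x_s,x_t).$$

For $j\ge3$, (F1) gives $M|\operatorname{Cov}(\xi_1,\xi_j)|\le KM\beta(l)\to0$.

Fix $p\ge3$. Up to a uniformly vanishing error, $\sum_s\alpha_se_n(x_s)$ is the sum of the first $p[M/p]$ variables $\xi_j$. Delete every $p$th of them. The rest form $[M/p]$ groups of $p-1$ consecutive terms, and by (F1) we may treat the group sums as independent. They are uniformly small, so by Lindeberg's theorem their total is asymptotically centered normal with variance

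$$\frac{(p-1)\sigma_0+(p-2)\sigma_1}{p}.$$

The deleted terms may likewise be treated as independent of each other, and the variance of their sum then tends to $\sigma_0/p$. Letting $p\to\infty$ in (F3), we get $\sum_s\alpha_se_n(x_s)\to\mathcal N(0,\sigma_0+\sigma_1)$. By the Cramér–Wold device, (5.4) and (F2), $e_n$ converges weakly to a centered continuous Gaussian process $e$ with covariance function $r+c$.

The limit inherits (5.5). To see this, apply the portmanteau theorem to the supremum over $[\vartheta',\vartheta]$ and let $\vartheta'\downarrow0$. Thus $e(x)/w(x)\to0$ almost surely as $x\downarrow0$.

For fixed $\vartheta>0$, the map $f\mapsto f1_{[\vartheta,1]}/q$ of $D[0,1]$ into itself is continuous at every continuous $f$. Hence $e_n1_{[\vartheta,1]}/q\to e1_{[\vartheta,1]}/q$ weakly. By (1.2), (5.5) and (F3), we may let $\vartheta\downarrow0$, which gives (1.1).

(b) Sufficiency is contained in (a). By (C3) and the Cauchy–Schwarz inequality, the functions $c_n$ are uniformly bounded and equicontinuous. So every subsequence has a further subsequence along which $c_n$ converges to some $c$, and the proof of (a) applies along it. If (1.1) holds with covariance function $r$, then uniqueness of the weak limit forces $r+c=r$. Hence $c_n\to0$. □

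**Proof of Theorem 3.1.** We follow the outline of Drees (2000): linear bounds, inversion in the manner of Vervaat (1972), and the mean value theorem. Replacing $v$ by $(1+\epsilon)v$ shows that the preceding estimates are available on $[0,1+\epsilon]$.

Let $V=V(t)$ be the $([kt]+1)$th smallest of $T_1,\dots,T_n$, so that $Q_n(t)=F^{-1}(1-vV)$ almost surely. The function $E_n(x):=x+k^{-1/2}e_n(x)$ is $1/k$ times the number of $T_i\le x$. Therefore $E_n(V-)\le t\le E_n(V)$, that is,

$$e_n(V-)\le k^{1/2}(t-V)\le e_n(V).\tag{5.7}$$

By (5.4), $\sup|e_n|=O_P(1)$. Hence $V(1)\le1+\epsilon$ with probability tending to 1, and $\sup_t|V-t|\to0$ in probability. Put $\tau:=1/(2k)$. Until (5.9), all stochastic order symbols are uniform in $t\in[\tau,1]$.

We first show that

$$V/t=O_P(1)\quad\text{and}\quad t/V=O_P(1).\tag{5.8}$$

Lemma 5.2 and Chebyshev's inequality give $P\{\sup_{x\le t_i}|S(x)|>ut_i^{1/2}\}\le K/u^2$. Take $u$ to be a small multiple of $(kt_i)^{1/2}$, sum over $t_i\ge A/k$ with $A\ge1$, and use (5.3). After the rescaling just mentioned, we find that

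$$x/2\le E_n(x)\le3x/2\qquad\text{for all }x\in[A/k,1+\epsilon]$$

outside an event of probability at most $K/A+o(1)$. Also $\min_iT_i\ge1/(Ak)$ outside an event of probability at most $1/A$. Off these events, and when $V(1)\le1+\epsilon$, there are two possibilities. If $V>A/k$, then $V/2\le t\le3V/2$. If $V\le A/k$, then $V\ge1/(Ak)$ and $1/(2k)\le t\le E_n(A/k)\le3A/(2k)$. This proves (5.8).

In particular, $w(V)/w(t)$ and $q(V)/q(t)$ are $O_P(1)$. Using (5.5) for $t\le\vartheta$ and (5.4) for $t>\vartheta$, and then letting $\vartheta\downarrow0$, we deduce from (5.7) that

$$k^{1/2}(t-V)=e_n(t)+o_P(w(t)).$$

By the mean value theorem,

$$t^{\gamma+1}\big(F_\gamma^{-1}(V)-F_\gamma^{-1}(t)\big)=(t-V)\rho(t),$$

where $\rho(t)=(t/s)^{\gamma+1}$ for some $s$ between $t$ and $V$. Here $\rho=O_P(1)$, and $\rho\to1$ in probability uniformly on each $[\vartheta,1]$. So (5.5) gives $(\rho-1)e_n=o_P(w)$. Finally, (3.2) and (5.8) give $k^{1/2}t^{\gamma+1}R(v,V)=o_P(q(t))$. Put

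$$\Delta(t):=\frac{Q_n(t)-F^{-1}(1-v)}{a(v)}-F_\gamma^{-1}(t)=F_\gamma^{-1}(V)-F_\gamma^{-1}(t)+R(v,V).$$

We have shown that

$$\sup_{\tau\le t\le1}\big|k^{1/2}t^{\gamma+1}\Delta(t)-e_n(t)\big|/q(t)=o_P(1).\tag{5.9}$$

It remains to treat $t<\tau$ and the centering $D_n$. Let $g(t):=t^{\gamma+1}/q(t)$. By (5.5), $\sup_{t\le\tau}|e_n(t)|/q(t)=o_P(1)$, and so $k^{1/2}g(\tau)\Delta(\tau)=o_P(1)$ by (5.9). By (1.2), both $k^{1/2}\sup_{t\le\tau}t/q(t)$ and $k^{1/2}\int_0^\tau ds/q(s)$ tend to 0. Note also that $Q_n=X_{n:n}$ on $(0,\tau]$.

Suppose that $g(t)\to0$ as $t\downarrow0$. Then (3.1) gives $g(t)\le Kg(s)$ for $t\le s\le1$. For $t\le\tau$ we have $\Delta(t)=\Delta(\tau)-\int_t^\tau s^{-\gamma-1}ds$, whence

$$k^{1/2}g(t)|\Delta(t)|\le Kk^{1/2}g(\tau)|\Delta(\tau)|+Kk^{1/2}\int_0^\tau\frac{ds}{q(s)}=o_P(1).$$

This proves (3.3) in the first case.

Otherwise, (3.1) gives $g(t)\le Kg(\tau)$ for $t\in[\tau,1]$. For $t\le\tau$, the large parenthesis in (3.3) equals $-t^{-\gamma}/\gamma$, and its contribution $k^{1/2}t/(|\gamma|q(t))$ is uniformly negligible. For $t\ge\tau$, it differs from $\Delta(t)$ by the constant $\Delta(\tau)+\tau^{-\gamma}/\gamma$. This constant contributes at most

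$$Kk^{1/2}\Big(g(\tau)|\Delta(\tau)|+\frac{\tau}{|\gamma|q(\tau)}\Big)=o_P(1).$$

So (3.3) holds in this case too.

For the last assertion, apply Theorem 2.1 with $q=w$. The limit $e/w$ is continuous, so Skorohod's representation theorem gives versions with $\sup|e_n-e|/w\to0$ almost surely. On an enlarged probability space, attach to each $e_n$ a sample drawn from the conditional law of $(X_1,\dots,X_n)$ given $e_n$. Then (3.3) and (1.2) give the claim. □

**Proof of Proposition 4.1.** Stationarity is clear. Let $H_i(u)$ be the number of values not exceeding $u$ that site $i$ receives. It is a sum of independent indicators with mean $2u$, so $EH_i(H_i-1)\le4u^2$ and $2u-2u^2\le G(u)\le2u$. The function $G$ is continuous, and hence $U_i$ is uniform.

For $u<u'$, consider the event that $Z_i\in(u,u']$ and no delayed value at most $u$ arrives at $i$. It shows that $G(u')-G(u)\ge(u'-u)(1-u)$. Thus $u_x:=G^{-1}(vx)$ satisfies $u_x\sim vx/2$ and, for large $n$, $u_y-u_x\le2v(y-x)$. Moreover, $T_i\le x$ if and only if $H_i(u_x)\ge1$.

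The variables $(W_i)_{i\le0}$ are functions of $(Z_j)_{j\le0}$. The sequence $(W_i)_{i>p}$ agrees with a function of $(Z_j)_{j\ge1}$ unless $j+d(Z_j)>p$ for some $j\le0$. This has probability at most $\sum_{j\le0}\exp(j-p)\le2\exp(-p)$. Hence $\beta(p)\le4\exp(-p)$, and (C1) follows.

For an interval $B$ of $l$ or $2l$ sites, put

$$\widetilde N_B(x):=\sum_{i\in B}H_i(u_x)=\sum_j1_{\{Z_j\le u_x\}}\big(1_B(j)+1_B(j+d(Z_j))\big).$$

If $B$ is the first block, then $0\le N_1(y)-N_1(x)\le\widetilde N_B(y)-\widetilde N_B(x)$. The right-hand side is a sum of independent $[0,2]$-valued variables, whose total mean is at most $4lv(y-x)\le1$ for large $n$. Expanding its fourth power gives (C3\*). For the finitely many remaining $n$, use $N_1\le l$.

The number of $i\in B$ with $T_i\le x$ differs from $\widetilde N_B(x)$ by $\sum_{i\in B}(H_i(u_x)-1)^+$. This has $L_2$-norm at most $2|B|u_x=o((lv)^{1/2})$. So we may compute the limiting covariances from $\widetilde N_B$. For fixed $0<x\le y$, independence of the $Z_j$ gives

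$$\operatorname{Cov}\big(\widetilde N_B(x),\widetilde N_B(y)\big)=\int_0^{u_x}\big(2|B|+2(|B|-d(z))^+\big)\,dz+O(lv^2).$$

Now $\int_0^{u_x}d(z)\,dz\sim u_xl/2$, while $\int_0^1(d(z)-|B|)^+dz\le2/n=o(lv)$. The covariance therefore equals

$$\tfrac12vx(4|B|-l)+o(lv).$$

Taking $|B|=l$ gives $r(x,y)=3x/2$. Taking $|B|=2l$ and using (2.1) gives $c_n(x,y)\to x/2$. □
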